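# Permitted and Forbidden Sets Under Time-Varying Input

Claude

*Autonomous unpublished manuscript*

Under constant input, whether a set of neurons in a symmetric threshold-linear network can be stably coactive is decided by the largest eigenvalue of its synaptic submatrix. This criterion divides the sets into permitted and forbidden ones. We ask what becomes of the division when the input varies in time. Stability is measured by the largest Lyapunov exponent, for responses in which no neuron dwells exactly at threshold.

For switching within any given family of sets, the worst exponent is exactly that of the least stable time average. In the other direction, a forbidden set can sometimes be kept stably active for all but a vanishing fraction of the time. Suppose that the synaptic graph is connected and not bipartite and that the synaptic matrix has a positive eigenvalue. Then the best exponent is obtained by replacing the largest eigenvalue of the submatrix with the mean of its $k$ largest, negative or missing ones counting as zero. The integer $k$ depends only on the network. If this mean is below one and the network is copositive, the response can be made globally attractive. When no neuron inhibits itself, $k=1$ exactly when no cycle is frustrated, and a single frustrated cycle with few neighbors brings $k$ close to the number of positive eigenvalues of the network.

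## 1 Introduction

Hahnloser, Seung, and Slotine (2003) called a set of neurons forbidden if no input makes it the active set of a stable steady state. They proposed that the remaining, permitted sets are the memories of the network, and suggested that background firing in cortex might consist of rapid switching among them. Their theorems concern constant inputs, as do later developments of the theory (Curto, Degeratu, & Itskov, 2013; Curto & Morrison, 2016). This leaves two questions. Is a response stable if it visits only permitted sets? Is it unstable if it spends nearly all of its time in a forbidden set? Both answers are no in general, and we determine how far each expectation fails.

The first theorem gives the worst exponent for switching within an arbitrary family of sets. The closest earlier results are the contraction theorems of Kozachkov, Ennis, and Slotine (2022) and Centorrino, Gokhale, Davydov, Russo, and Bullo (2023). They treat the family of all sets, and so certify stability only when no set is forbidden. We show that for every family it suffices to examine the convex hull. This test fails for general switched linear systems, even positive ones (Fainshil, Margaliot, & Chigansky, 2009).

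The second theorem, which is the main result, gives the best exponent of a response that almost always occupies one set. It applies to connected, nonbipartite networks with a positive synaptic eigenvalue. Input is known to stabilize networks by lowering the average gain of their neurons (Rajan, Abbott, & Sompolinsky, 2010), but here the average gains are asymptotically unchanged. The mechanism is closer to vibrational control (Meerkov, 1980; Arnold, Crauel, & Wihstutz, 1983), in which freely chosen rotations mix all the modes of a linear system. An input can only switch neurons on and off, and we find that it mixes exactly $k$ modes.

Our formula is related to a theorem of Bochi and Morris (2015) on the lower spectral radius of a set of matrices, and we borrow their device of inserting a short product between two copies of a long one. Their formula holds after arbitrarily small perturbations of the matrices and can fail without them. Ours holds for the given synapses.

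The third theorem bounds $k$ in terms of the spectrum and the frustrated cycles of the network. We then show that both effects occur in the ring network of Hahnloser et al. (2003). The appendix shows that in the Lotka-Volterra equations, no periodic input stabilizes a forbidden set.

## 2 Network Equations with Time-Varying Input

We study $N$ neurons obeying

$$\dot x+x=[y]^+,\qquad y=b(t)+Wx, \tag{2.1}$$

where $W$ is symmetric, the input $b$ is bounded and measurable, and $x(0)\ge0$. The *active set* is $\sigma(t)=\{i:y_i(t)>0\}$. We write $W_\sigma$ for the principal submatrix on $\sigma$ and $D_\sigma$ for the diagonal matrix of the indicator vector $1_\sigma$. A set $\sigma$ is *forbidden* if $W_\sigma$ has an eigenvalue greater than one, and *permitted* otherwise. The network is *copositive* if $x^T(I-W)x>0$ for all nonzero $x\ge0$.

**Definition 1.** *A response is regular if every $y_i(t)$ is nonzero for almost all $t$. Its propagator and exponent are defined by*

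$$\dot G=D_{\sigma(t)}WG,\quad G(0)=I,\qquad \chi=\limsup_{t\to\infty}\frac1t\log\|G(t)\|-1 .$$

*It is called stable if $\chi<0$ and unstable if $\chi>0$.*

Infinitesimal perturbations of a regular response evolve as $\delta(t)=e^{-t}G(t)\delta(0)$. For a periodic response, $\chi$ is the largest Floquet exponent. Responses that are not regular need not have a linearization, and we do not assign them an exponent.

**Definition 2.** *A schedule is a piecewise constant function $t\mapsto\sigma(t)$. The set of propagators of all schedules of finite duration, including the identity, is denoted $\mathcal G$.*

**Lemma 1.** *Let $\beta=1+\max_i\sum_j|W_{ij}|$ and $\kappa\ge1$. For every periodic schedule there is a periodic input with all $b_i\le\beta$ and a periodic response in $[0,1]^N$ such that $y_i=1$ for $i\in\sigma(t)$ and $y_i=-\kappa$ otherwise.*

**Proof.** Take the periodic solution of $\dot x+x=1_{\sigma(t)}$, and set $b=y-Wx$. ∎

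A trajectory at distance less than $1/\|W\|$ from this response has the same active set, so its deviation obeys the linearized equation exactly.

## 3 Switching Among Permitted Sets

For a vector $d\ge0$, the matrix $\operatorname{diag}(d)W$ has the same eigenvalues as the symmetric matrix $\operatorname{diag}(d)^{1/2}W\operatorname{diag}(d)^{1/2}$. Denote the largest by $\lambda(d)$.

**Theorem 1.** *Let $W$ be symmetric, let $\mathcal F$ be a nonempty family of sets, and let $P$ be the convex hull of $\{1_\sigma:\sigma\in\mathcal F\}$. For every real $c$, the following are equivalent:*

1. *Every regular response whose active set stays in $\mathcal F$ has $\chi\le c$.*
2. *Every periodic regular response whose active set stays in $\mathcal F$ has $\chi\le c$.*
3. *$\lambda(d)\le1+c$ for all $d\in P$.*

**Proof.** Statement 2 is a special case of statement 1.

- *Statement 3 follows from statement 2.* Write $d=\sum_\sigma\pi_\sigma1_\sigma$ as a convex combination. By lemma 1, some response of period $h$ spends time $\pi_\sigma h$ in each $\sigma$ per period. Then $G(h)=I+h\operatorname{diag}(d)W+O(h^2)$, so $\chi\to\lambda(d)-1$ as $h\to0$.

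- *Statement 1 follows from statement 3.* If $\mathcal F$ contains only the set of all neurons, there is no switching and the claim is clear. Otherwise some $D_\sigma W$ is singular, so $1+c\ge0$. Fix $a>1+c$, and choose $\eta>0$ so that $\lambda\le a$ on $P+\eta\mathbf 1$. Let $s=1_{\sigma(t)}$, and define a running duty cycle by

  $$\dot d=a(s+\eta\mathbf 1-d),\qquad d(0)\in P+\eta\mathbf 1 .$$

  By convexity, $d(t)$ stays in $P+\eta\mathbf 1$. Hence for all vectors $z$,

  $$z^TWz\le a\sum_i z_i^2/d_i. \tag{3.1}$$

  Now let $z(t)=e^{-at}G(t)z(0)$, so that $\dot z_i=-az_i+s_i(Wz)_i$, and put

  $$L=\sum_i\frac{z_i^2}{d_i}-\frac{z^TWz}{2a}.$$

  Differentiating and completing a square gives

  $$\dot L=-\Big(a\sum_i\frac{z_i^2}{d_i}-z^TWz\Big)-\frac1a\sum_is_i\Big(\frac{az_i}{d_i}-(Wz)_i\Big)^2-a\eta\sum_i\frac{z_i^2}{d_i^2}.$$

  By equation 3.1, $\dot L\le0$ and $L\ge|z|^2/(2+2\eta)$. Thus $z$ is bounded and $\chi\le a-1$. Let $a$ decrease to $1+c$. ∎

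Letting a stability certificate depend on the history of a time-varying gain is a classical idea (Freedman & Zames, 1968). Here the filtered duty cycle makes the certificate exact: no rhythm is more destabilizing than the limit of rapid switching.

If $W$ is positive semidefinite, then $\lambda(d)=\lambda_{\max}(W^{1/2}\operatorname{diag}(d)W^{1/2})$ is convex, and switching is never worse than remaining in the worst set. Otherwise it can be. For two neurons with mutual inhibition $w$ and no self-connections, each neuron alone is permitted, but the worst exponent for switching between them is $w/2-1$.

## 4 Holding a Forbidden Set

**Definition 3.** *A regular response holds $\Sigma$ up to $\varepsilon$ if the times at which $\sigma(t)\ne\Sigma$ have upper density at most $\varepsilon$.*

A small example shows the mechanism. Let neurons 1 and 2 inhibit each other with strength $w>1$, so that $\Sigma=\{1,2\}$ is forbidden. Add a third neuron that is reciprocally connected to both by inhibition of any strength $v>0$, and let the diagonal of $W$ be zero. The eigenvalues of $D_\Sigma W$ are $w,0,-w$, and $u=(1,-1,0)^T$ is both a left and a right eigenvector for $w$.

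Activate neuron 1 alone for time $1$, then neuron 3 alone for time $(2+w)/v^2$, then neuron 2 alone for time $(2+w)/w$. The propagator $g$ of this maneuver acts by

$$u\mapsto(1+w,\,-1,\,0)\mapsto\big(1+w,\,-1,\,-w(2+w)/v\big)\mapsto\big(1+w,\,1+w,\,-w(2+w)/v\big),$$

so $u^Tgu=0$. Since $e^{TD_\Sigma W}=\tfrac12e^{wT}uu^T+O(1)$, we obtain $(ge^{TD_\Sigma W})^2=O(e^{wT})$. Performing the maneuver once after each stay of length $T$ in $\Sigma$ therefore gives $\chi\le w/2-1+O(1/T)$. For $1<w<2$, the forbidden pair is stably coactive for a fraction of time arbitrarily close to one.

There are limits to this effect. Let $p$ be the number of positive eigenvalues of $W$, and let $\operatorname{tr}^+$ denote the sum of the positive eigenvalues of a matrix. The next lemma uses an invariant quadratic cone, as in dominance analysis (Forni & Sepulchre, 2019).

**Lemma 2.** *Suppose $p\ge1$, and let the columns of $U_0$ be $p$ orthonormal eigenvectors of $W$ with positive eigenvalues. Then $\det(U_0^TWGU_0)>0$ for all $G\in\mathcal G$, and every regular response satisfies*

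$$\chi\ge\limsup_{t\to\infty}\frac1{pt}\int_0^t\operatorname{tr}^+W_{\sigma(t')}\,dt'-1. \tag{4.1}$$

**Proof.** Put $U=G(t)U_0$ and $\Gamma=U^TWU$. Since $\dot\Gamma=2U^TWD_\sigma WU$ is positive semidefinite, $\Gamma$ stays positive definite. The form $W$ is nonpositive on the $W$-orthogonal complement of any $p$-dimensional space on which it is positive definite.

Applied to the range of $U_0$, this shows that $U_0^TWU$ is never singular. Its determinant therefore stays positive.

Applied to the range of $U$, it shows that $M=WU\Gamma^{-1}U^TW$ satisfies $M\succeq W$. Also $M\succeq0$. Taking the trace over the positive eigenspace of $W_\sigma$ gives $\operatorname{tr}M_\sigma\ge\operatorname{tr}^+W_\sigma$. Equation 4.1 now follows from $\frac d{dt}\log\det\Gamma=2\operatorname{tr}M_\sigma$ and $\det\Gamma\le\|W\|^p\|G\|^{2p}$. ∎

For the inhibitory pair in isolation, $p=1$, and the lemma gives $\chi\ge(1-\varepsilon)w-1$ for any response that holds the pair up to $\varepsilon$. The third neuron is therefore indispensable.

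The synaptic graph joins $i$ and $j$ when $W_{ij}\ne0$. A self-connection counts as a cycle of odd length. Our theorems use the following assumption:

**(A)** *$W$ is symmetric and has a positive eigenvalue, and its graph is connected and not bipartite.*

**Definition 4.** *Under assumption A, an integer $j\ge1$ is ordered if there are $N\times j$ matrices $U,U'$, with $WU$ and $WU'$ of rank $j$, such that*

$$\det(U'^TWGU)\ge0\quad\text{for all }G\in\mathcal G.$$

*The mixing number $k$ is the least ordered integer.*

In words, $j$ is ordered if no schedule can reverse the orientation of one $j$-dimensional family of perturbations as seen from another. By lemma 2, $k$ exists and $k\le p$.

The matrices $B_i=D_{\{i\}}W$ vanish on $\ker W$, so they act on $E=\mathbb R^N/\ker W$. This space has dimension $r=\operatorname{rank}W$ and carries the nondegenerate form $\langle x,x'\rangle=x^TWx'$, in terms of which $B_ix=\langle e_i,x\rangle e_i$. We give $E$ the quotient Euclidean norm. Let $X_i$ be the derivation induced by $B_i$ on the exterior power $\wedge^jE$, and let $X_\sigma=\sum_{i\in\sigma}X_i$.

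Definition 4 says that some nonzero decomposable $u\in\wedge^jE$ and some nonzero decomposable linear functional $\varphi$ satisfy $\varphi((\wedge^jG)u)\ge0$ on $\mathcal G$.

A *proper cone* is a closed convex cone that has interior points and contains no line. We will use the Perron-Frobenius theorem for such cones: if a matrix preserves a proper cone, then its spectral radius is an eigenvalue, with a right eigenvector in the cone and a left eigenvector in the dual cone (Berman & Plemmons, 1994, chap. 1).

**Lemma 3.** *Under assumption A, the only subspaces of $\wedge^jE$ invariant under all $X_i$ are $0$ and $\wedge^jE$. If $j$ is ordered, there are a proper cone $K\subset\wedge^jE$ and a number $c>0$ such that $K$ is preserved by every $\wedge^jG$ with $G\in\mathcal G$ and by every $X_i+cI$.*

**Proof.** A nonzero subspace of the complexification $E_{\mathbb C}$ that is invariant under the $B_i$ contains some $e_i$, by nondegeneracy. It then contains all of them, by connectedness. Thus the $B_i$ generate an irreducible complex Lie algebra containing a map of rank one. Every such algebra is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$, or $\mathfrak{sp}\oplus\mathbb CI$ (Guillemin, Quillen, & Sternberg, 1967).

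For $r\le2$, all of these contain $\mathfrak{sl}$. For $r>2$, suppose that one of the last two cases holds, with symplectic form $\omega$. The rank-one elements of these algebras are multiples of maps $x\mapsto\omega(e,x)e$. Hence $\langle e_i,\cdot\rangle=\theta_i\,\omega(e_i,\cdot)$ with $\theta_i\ne0$. It follows that $W_{ii}=0$, and that $\theta_i=-\theta_l$ whenever $W_{il}\ne0$. The graph is then bipartite, contrary to assumption A. So the algebra contains $\mathfrak{sl}(E_{\mathbb C})$, which acts irreducibly on every exterior power.

Because $B_i^2=W_{ii}B_i$ and $B_i$ has rank one,

$$e^{tB_i}=I+sB_i,\qquad \wedge^je^{tB_i}=I+sX_i,\qquad s=\int_0^te^{W_{ii}t'}dt'. \tag{4.2}$$

If $j$ is ordered, let $K$ be the closed convex cone generated by the vectors $(\wedge^jG)u$. It is invariant under $\mathcal G$, and equation 4.2 with small $s$ shows that it is preserved by all $X_i+cI$ for large $c$. The subspaces $K-K$ and $K\cap(-K)$ are invariant under the $X_i$. The first contains $u$, and the second lies in $\ker\varphi$. By irreducibility, $K$ is proper. ∎

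**Lemma 4.** *If the network is copositive, then for each $\beta>0$ there is an $R_0$ such that every trajectory whose input satisfies $b_i(t)\le\beta$ for all $i,t$ eventually stays in the ball $|x|\le R_0$.*

**Proof.** Let $f=[y]^+$, so that $f_i(Wx)_i\ge f_i^2-\beta f_i$. On the nonnegative orthant, $x^T(I-W)x\ge\gamma|x|^2$ for some $\gamma>0$, and $L=|x|^2-\tfrac12x^TWx\ge\tfrac12|x|^2$. Moreover,

$$\dot L\le-|f-x|^2-x^T(I-W)x+\beta\sum_if_i\le-\gamma|x|^2+\beta\sqrt N|x|+\beta^2N/4 .$$

This is at most $-1$ outside a fixed ball, which proves the claim. ∎

**Theorem 2.** *Assume A, and let $k$ be the mixing number. For a set $\Sigma$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $W_\Sigma$, and define*

$$\mu(\Sigma)=\frac{[\lambda_1]^++\dots+[\lambda_k]^+}{k}-1,$$

*with missing terms taken as zero. Then:*

1. *There is a constant $C$, depending only on $W$, such that every regular response that holds $\Sigma$ up to $\varepsilon$ has $\chi\ge\mu(\Sigma)-C\varepsilon$.*
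2. *For every $\varepsilon>0$, some periodic input has a periodic response that holds $\Sigma$ up to $\varepsilon$ and has $\chi\le\mu(\Sigma)+\varepsilon$.*
3. *If the network is copositive and $\mu(\Sigma)<0$, the input in statement 2 can be chosen so that every trajectory converges to that response.*

**Proof.** Let $S_j$ be the sum of the $j$ largest eigenvalues of $D_\Sigma W$ on $E$. The nonzero eigenvalues are those of $W_\Sigma$, and by interlacing at most $r-p$ of them are negative. Since $k\le p$, we have $S_k\ge0$ and $\mu(\Sigma)=S_k/k-1$.

*Statement 1.* Apply lemma 3 with $j=k$. Every $X_\sigma+NcI$ preserves $K$. The eigenvalues of $X_\Sigma$ are real, and the largest is $S_k$. By the Perron-Frobenius theorem, there is a nonzero functional $\ell$, nonnegative on $K$, with $\ell X_\Sigma=S_k\ell$.

Choose $\xi_0\in K$ with $\ell(\xi_0)>0$, and let $\xi(t)=(\wedge^kG(t))\xi_0$. Then $\dot\xi=X_{\sigma(t)}\xi$. Picard iteration for $e^{Nct}\xi$ shows that $\xi(t)\in K$, even for measurable $\sigma(t)$. Therefore

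$$\frac d{dt}\ell(\xi)=S_k\,\ell(\xi)\ \text{ if }\sigma(t)=\Sigma,\qquad \frac d{dt}\ell(\xi)\ge-Nc\,\ell(\xi)\ \text{ otherwise.}$$

Since $\ell(\xi(t))$ is at most a constant times $\|G(t)\|^k$, we obtain $k(\chi+1)\ge S_k-(S_k+Nc)\varepsilon$.

*Statement 2.* In this part, propagators act on $E$. Call a vector $(s_1,\dots,s_r)$ *attainable* if there are schedules of durations $T_n\to\infty$, spending time $o(T_n)$ outside $\Sigma$, whose propagators satisfy

$$T_n^{-1}\log\|\wedge^iG_n\|\to s_i,\qquad i=1,\dots,r.$$

The attainable vectors form a bounded set, which is closed by a diagonal argument. Constant schedules attain $(S_1,\dots,S_r)$. Among the attainable vectors with $s_i\le S_i$ for all $i$, choose one that minimizes $\sum_is_i$, and fix corresponding schedules.

Set $s_0=0$. The numbers $\alpha_i=s_i-s_{i-1}$ are the growth rates of the singular values of $G_n$, so they are nonincreasing. Let $j$ be the largest index with $\alpha_j=\alpha_1$. We claim that $j\ge k$. This is clear if $j=r$, so suppose that $j<r$, and put $\Delta=\alpha_j-\alpha_{j+1}>0$. The singular value decomposition gives

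$$\wedge^jG_n=\|\wedge^jG_n\|\,(u_n\varphi_n+H_n),\qquad\|H_n\|=e^{-(\Delta+o(1))T_n},$$

where $u_n$ is a decomposable unit vector and $\varphi_n$ a decomposable unit functional. Pass to a subsequence along which $u_n\to u$ and $\varphi_n\to\varphi$.

Suppose that $\varphi((\wedge^jg)u)$ takes both signs on $\mathcal G$, at $g_+$ and $g_-$. The initial segments of their two schedules give a continuous path in $\mathcal G$ from $g_+$ through $I$ to $g_-$. For large $n$, the intermediate value theorem supplies a point $g_n$ of this path with

$$\varphi_n((\wedge^jg_n)u_n)=0 .$$

The durations and norms of the $g_n$ are bounded. The concatenation $G_ng_nG_n$ has duration $2T_n+O(1)$ and spends time $o(T_n)$ outside $\Sigma$. For every $i$,

$$\|\wedge^i(G_ng_nG_n)\|=O(\|\wedge^iG_n\|^2).$$

For $i=j$ the leading term cancels, and the bound improves by the factor $\|H_n\|$. A subsequence therefore attains a vector $s'$ with $s_i'\le s_i$ for all $i$ and $s'_j\le s_j-\Delta/2$. This contradicts minimality.

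Hence $\varphi((\wedge^jg)u)$ does not take both signs. Replacing $\varphi$ by $-\varphi$ if necessary, we see that $j$ is ordered, and so $j\ge k$. Because $S_i/i$ is nonincreasing in $i$,

$$s_1=s_j/j\le S_j/j\le S_k/k .$$

Now repeat the $n$th schedule periodically and realize it by lemma 1. Its propagator is the identity on $\ker W$, so its exponent is at most $\max\{0,T_n^{-1}\log\|G_n\|\}-1$. For large $n$, statement 2 follows.

*Statement 3.* We may assume that $\mu(\Sigma)+\varepsilon<0$. Take the periodic schedule just constructed, with $\varepsilon/2$ in place of $\varepsilon$. Its exponent is negative, so $\|e^{-t}G(t)\|\le C_1$ for all $t\ge0$ and some $C_1$.

Take $\beta$ from lemma 1 and $R_0$ from lemma 4, and let $R_1=R_0+\sqrt N$. Choose $\kappa>\max\{1,\|W\|R_1\}$, and choose $\tau$ so that

$$C_1e^{-\tau}\le\tfrac12,\qquad C_1e^{-\tau}R_1<1/\|W\| .$$

Form a new periodic schedule consisting of a silent phase $\sigma=\emptyset$ of length $\tau$, followed by $n$ periods of the old schedule. Realize it by lemma 1 with this $\kappa$.

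The deviation $\delta$ of any trajectory from the resulting response eventually satisfies $|\delta|\le R_1$. In every later silent phase, all neurons of both trajectories are below threshold, so $\delta$ is multiplied by $e^{-\tau}$. For the rest of the period, $|\delta|$ stays below $1/\|W\|$ and the linearized equation is exact. Thus $|\delta|$ is at least halved in each period and tends to zero.

As $n\to\infty$, the exponent and the fraction of time outside $\Sigma$ tend to those of the old schedule. A large $n$ completes the proof. ∎

Thus sets with $\mu<0$ can be stably held up to any $\varepsilon>0$, and sets with $\mu>0$ cannot once $\varepsilon$ is small. By interlacing, $\mu$ is nondecreasing under inclusion, so the hierarchy found by Hahnloser et al. (2003) carries over to this new division.

It remains to estimate $k$. A cycle through at least three neurons is *frustrated* if the product of its weights is negative. A network without such cycles is *balanced*. Equivalently, changing the signs of some coordinates makes all off-diagonal weights nonnegative (Harary, 1953).

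**Theorem 3.** *Assume A. Then $1\le k\le p$, and:*

1. *If the network is balanced, then $k=1$.*
2. *If the largest eigenvalue of $W$ is multiple, then $k\ge2$.*
3. *Suppose that $W_{ii}\ge0$ on a frustrated cycle, and that $m$ neurons lie on the cycle or are connected to it. Then $k\ge\max\{2,\,p-m+2\}$.*

*In particular, if no $W_{ii}$ is negative, then $k=1$ if and only if the network is balanced.*

**Proof.**

*Statement 1.* After the change of signs, every $G\in\mathcal G$ is entrywise nonnegative, and $W$ has a nonnegative eigenvector $u$ for its largest eigenvalue $\lambda>0$. Then $u^TWGu=\lambda u^TGu\ge0$.

*Statement 2.* Suppose that $k=1$, and take $K\subset E$ from lemma 3. It is preserved by $W+NcI=\sum_i(B_i+cI)$, so it contains an eigenvector for the largest eigenvalue $\lambda$. The eigenspace has dimension at least two and $K$ contains no line, so some such eigenvector $u\ne0$ lies on the boundary of $K$.

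Let $F=\{x\in K:tu-x\in K\text{ for some }t>0\}$. For $x\in F$,

$$t(\lambda+Nc)u-(B_i+cI)x=(B_i+cI)(tu-x)+t\sum_{l\ne i}(B_l+cI)u\in K .$$

Thus every $B_i+cI$ preserves $F$, and by irreducibility $F$ spans $E$. The convex cone $F$ then contains an interior point of $K$. This forces $u$ to be interior, a contradiction.

*Statement 3.* Let the cycle be $i_1,\dots,i_q$. By equation 4.2 and $W_{ii}\ge0$, the product $g=(I+sB_{i_1})\cdots(I+sB_{i_q})$ belongs to $\mathcal G$ for all $s>0$. As $s\to\infty$, the matrix $s^{-q}g$ tends to a rank-one matrix with trace $W_{i_1i_2}\cdots W_{i_qi_1}<0$. Fix $s$ so large that $g$ has a simple eigenvalue $\nu<-1$ exceeding all its others in modulus.

Let $Z$ be the set of neurons neither on the cycle nor connected to it, and let $p_Z$ count the positive eigenvalues of $W_Z$. Deleting a neuron lowers such a count by at most one. Hence $p_Z\ge p-m$, and for each $1\le j\le p_Z+1$ there is a set $Z'\subset Z$ for which $W_{Z'}$ has exactly $j-1$ positive eigenvalues.

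Consider $G=e^{TD_{Z'}W}g$. Its rows outside $Z'$ and the cycle are rows of the identity. On $Z'$ and the cycle it is block diagonal, with blocks $e^{TW_{Z'}}$ and the cycle block of $g$. For large $T$, its $j$ eigenvalues of largest modulus are therefore $j-1$ positive numbers and $\nu$, and all others are strictly smaller in modulus.

If $j$ were ordered, $\wedge^jG$ would preserve a proper cone while its unique eigenvalue of largest modulus is negative. This contradicts the Perron-Frobenius theorem. Hence $k\ge p_Z+2$. ∎

Statement 3 shows that one local defect has a network-wide effect. As an illustration, connect each pair of neurons independently with probability $N^{-1/2}$ and weight $-\tfrac12RN^{-1/4}$, where $R>0$ is fixed. This purely inhibitory network is copositive. Its spectrum tends to the semicircle law on $[-R,R]$, and its largest eigenvalue tends to $R$ (Vu, 2007; Tran, Vu, & Wang, 2013).

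With probability tending to one, the graph is connected, has degrees $O(\sqrt N)$, and contains a triangle, which is frustrated. Hence $k=(\tfrac12+o(1))N$, and for the set of all neurons,

$$\mu\to\frac{4R}{3\pi}-1\quad\text{in probability.}$$

Under constant input, full coactivation loses stability at $R=1$. Under periodic input, it can be stably held up to any $\varepsilon$ until $R=3\pi/4\approx2.36$.

## 5 An Example: The Ring Network

The ring of 10 neurons studied by Hahnloser et al. (2003) has weight $0.55$ between first neighbors, $0.45$ between second neighbors, and $-0.55$ everywhere else, including the diagonal. They verified its copositivity numerically and found that at most five contiguous neurons form a permitted set.

The eigenvalues of $W$ are $-1.3$ and

$$2.2\cos(\pi l/5)+2\cos(2\pi l/5),\qquad l=1,\dots,9 .$$

Only $l=1$ and $l=9$ give positive values, both equal to $2.398$. By theorem 3, $k=p=2$. Submatrices for contiguous arcs split into blocks that are even and odd under reflection.

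- *Six neurons.* The blocks have characteristic polynomials $(\lambda+1.1)(\lambda^2+1.1\lambda-1.01)$ and $\lambda^3+1.1\lambda^2-2.22\lambda-1.551$. The positive roots are $0.596$ and $1.363$. The arc is forbidden, with steady-state exponent $0.363$, but $\mu\approx-0.021$. A periodic input can therefore keep exactly these six neurons active for 99% of the time, in a stable response to which every trajectory converges.

- *Seven neurons.* The vector $(1,1,1,0,-1,-1,-1)$ has Rayleigh quotient $1.8$, and interlacing gives $\lambda_2>0.59$. Hence $\mu>0.19$. Since $k=p$, equation 4.1 shows that every regular response holding this arc up to $0.15$ is unstable.

- *Five neurons.* The odd block has eigenvalue $0.708$, which is the largest by interlacing. The arc is permitted. But equal time in two complementary arcs gives $d=\tfrac12\mathbf 1$ and $\lambda(d)=1.199$. By the proof of theorem 1, rapid alternation between these two permitted sets is unstable.

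## 6 Discussion

Permitted sets were introduced as a property of synapses that does not depend on the input. Under assumption A, a property of this kind survives when inputs vary in time, but it involves the whole network. A set is judged by the mean of $k$ eigenvalues, and $k$ can be raised by neurons that are almost never active. In the three-neuron example, arbitrarily weak connections to such a neuron double the inhibition that a coactive pair can tolerate.

Theorem 1 bears on the proposal that background firing is rapid switching among permitted sets. Such switching is guaranteed to be stable when $\lambda(d)<1$ throughout the convex hull of the sets involved. The stability of the individual sets is not enough, even in the standard ring.

Theorem 2 describes what inputs can achieve, not what typical inputs do. Our constructions use inhibitory input, and their periods grow as $\varepsilon\to0$. In the three-neuron example, the required timing accuracy grows exponentially with the time spent in the forbidden set between maneuvers.

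Several matters are left open. We have no general algorithm for $k$, and we have not determined it for fully connected random networks. Bipartite networks are covered by theorem 1 and lemma 2, but not by theorems 2 and 3. The marginal case $\mu=0$ is not decided. Our proofs also rely on all neurons having the same time constant.

## Appendix: The Generalized Lotka-Volterra Equations

Hahnloser et al. (2003) showed that under constant input, a copositive symmetric network has the same attractive fixed points as

$$\dot x_i=x_i\big(b_i-x_i+(Wx)_i\big). \tag{A.1}$$

Under periodic input, the two models differ. The following observation is in the spirit of the averaging principles for Lotka-Volterra systems (Hofbauer & Sigmund, 1998).

**Theorem 4.** *Let $W$ be symmetric and $b(t)$ bounded and periodic. Every nonnegative periodic response of equation A.1 whose support contains a forbidden set has a positive Floquet exponent.*

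**Proof.** The support $J$ does not change with time, and $x_i(t)\ge x_{\min}>0$ on $J$. By interlacing, $A=I-W_J$ has a negative eigenvalue. Let $\alpha$ be the least modulus of its negative eigenvalues.

Relative perturbations $\eta_i=\delta_i/x_i$ on $J$ obey $\dot\eta=-A\operatorname{diag}(x)\eta$. We obtain solutions by setting $\eta=A\zeta$ with $\dot\zeta=-\operatorname{diag}(x)A\zeta$. The quantity $Q=-\zeta^TA\zeta$ satisfies $|\eta|^2\ge\alpha Q$ and

$$\dot Q=2\eta^T\operatorname{diag}(x)\eta\ge2x_{\min}\alpha Q .$$

Starting from $Q>0$, we find that $\eta$ grows exponentially. ∎
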